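# Connectivity and the Exact Computational Threshold for Subset Random Sampling of Finite Time-Vertex Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset random sampling observes a finite time-vertex graph signal (FTVGS) at only $p$ random vertices and $q$ random instants. We show that, when the spectral support is unknown, this restriction makes efficient reconstruction easier. Consider rank-one $N\times T$ signals with $k$ unknown graph frequencies and $k$ unknown temporal frequencies, in any incoherent Fourier bases. About $k$ samples determine such a signal. Regard the samples as edges of a bipartite graph, and let $\chi$ be the sum of the squared sizes of its components. For $k$ below $\sqrt{\min(N,T)}$ and every randomly placed sampling pattern with enough vertices and instants, the computational threshold is $\chi\approx k^2$, up to logarithmic factors. Above it, a polynomial-time algorithm reconstructs exactly. Below it, low-degree polynomial estimators recover almost nothing, even without noise. For subset random sampling with $p,q$ between $k$ and $k^2$ we obtain the exact constant: the threshold is $\sqrt{pq}$ samples, the percolation point of the sampling graph. A small subset therefore needs about $k$ samples, where uniform sampling of a large network needs about $k^2$.

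## I. Introduction

A network of $N$ sensors observed over $T$ instants produces an FTVGS, a matrix whose columns are graph signals and whose rows are time series [2]. Such signals often occupy few graph frequencies and few temporal frequencies. If these are known, sampling theory says how many samples to take and where [3], [4]. Before deployment, however, they are usually unknown.

For this situation, Sheng, Shu, Feng and Hu [1] proposed subset random sampling. One draws $p$ vertices and $q$ instants, and samples at random inside the resulting block. They reconstruct from low-rank, sparsity and smoothness priors, and regard the restriction to a block as a practical concession paid for with extra samples. Their work leaves two questions. How many samples does an efficient algorithm need? What does the restriction really cost?

We answer both for rank-one signals. The deciding quantity is the connectivity of the samples. A small block forces samples to share vertices and instants, and this lowers the number needed for efficient reconstruction. Our contributions are as follows.

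- We prove a lower bound for low-degree estimators in terms of the component sizes of the sampling graph (Theorem 1). It covers arbitrary sampling patterns, deterministic bases and noiseless samples.
- We give a polynomial-time algorithm for exact reconstruction that matches this bound in the sparse regime, pattern by pattern (Theorem 2).
- We locate the threshold of subset random sampling at $(1+o(1))\sqrt{pq}$ samples (Theorem 3).

Throughout, a *computational threshold* means a polynomial-time algorithm on one side and a low-degree lower bound on the other. The lower bound is unconditional for its class of estimators. For arbitrary polynomial-time algorithms it is evidence rather than proof.

Section II reviews earlier work and Section III gives the model. Section IV states the results, Section V describes the algorithm, and Section VI concludes. Proofs are in the appendices.

We write $C,c$ for positive absolute constants. Basis pursuit means minimizing the $\ell_1$ norm subject to the observed linear equations. Computations use exact arithmetic.

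## II. Related Works

### A. Sampling of FTVGS

The schemes in [3], [4] require the spectral support. Matrix completion [5] and cross-concentrated sampling [6] do not, but they need samples in every row and column. Rank-one completion by propagation along the sampling graph is classical [7].

Subset random sampling leaves whole rows unobserved, so some spectral hypothesis is indispensable. Multiplying an unsampled row by $1+\epsilon$ preserves the samples and the rank, and changes incoherence and smoothness arbitrarily little. These three properties, assumed in [1, Theorem 1], therefore cannot give exact reconstruction. We use spectral sparsity, which [1] employs as an algorithmic prior.

### B. Simultaneously Sparse and Low-Rank Recovery

With generic measurements, convex combinations of the two usual norms cannot exploit both structures [8]. Nonconvex methods reach near-optimal sample counts under conditions such as a dominant coefficient [9]; see [10] for the open questions. Bahmani and Romberg [11] showed that nested measurements allow efficient near-optimal recovery. Subset random sampling has this nested form, and Proposition 2 adapts their argument.

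Computational barriers at $k^2$ samples are known for sparse phase retrieval and related regression problems [12], [13]. Those results use independent Gaussian measurement vectors. Here the measurement vectors are rows of fixed bases and are shared between samples.

### C. Low-Degree Lower Bounds

We build on the cumulant method of Schramm and Wein [14]. Sharp low-degree thresholds for other models appear in [15], and conditioning on latent variables inside cumulants appears in [16]. The usual cumulant bound relies on noise in the observations, which Lemma 1 replaces. Some noiseless problems with discrete priors admit lattice algorithms that beat low-degree bounds [17]. The nonzero coefficients in our prior are continuous.

## III. Model

Let $\Psi_{\mathcal G}$ and $\Psi_{\mathcal T}$ be real orthogonal Fourier bases of the graph and the time axis. Put
$$\Phi=\sqrt N\,\Psi_{\mathcal G}=(\phi_j(i)),\qquad \Theta=\sqrt T\,\Psi_{\mathcal T}=(\theta_l(t)),$$
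and denote their rows by $\phi(i)$ and $\theta(t)$.

**Assumption 1** (incoherent bases). All entries satisfy $\phi_j(i)^2\le\mu$ and $\theta_l(t)^2\le\mu$.

The real Fourier basis of a cycle has $\mu\le2$, and sparsity in it agrees with DFT sparsity up to a factor of two. Assumption 1 is in force throughout. Nothing else about the graph is used.

**Assumption 2** (signal). $X=uv^{\top}$, where $u=\Phi\xi$, $v=\Theta\eta$, and each of $\xi,\eta$ has at most $k$ nonzero entries. No entry of $u$ or $v$ vanishes, and
$$\|u\|_\infty^2\le\nu\|\xi\|_2^2,\qquad \|v\|_\infty^2\le\nu\|\eta\|_2^2 .$$

The parameter $\nu$ is the incoherence of [1] in rank one.

For lower bounds we use the following prior $\mathsf P_k$. All coefficients are independent. Each $\xi_j$ is $\mathcal N(0,1/k)$ with probability $k/N$ and zero otherwise. Each $\eta_l$ is defined likewise, with probability $k/T$. Then $\mathbb E\|X\|_F^2=NT$.

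If $k\ge C\mu\log(NT)$, such a signal satisfies Assumption 2 with high probability, with sparsity $2k$ and $\nu=C\mu\log(NT)$. The sparsity and incoherence bounds follow from Chernoff and Gaussian tail bounds. For the nonvanishing condition, each $\phi(i)$ has at least $N/\mu$ nonzero entries, so $\Pr[u(i)=0]\le e^{-k/\mu}$, and similarly for $v$.

For $0<\delta\le1/2$ we write
$$A=\big(\mu\nu\log(NT)/\delta\big)^{C},$$
where $C$ is sufficiently large in each statement.

## IV. Subset Random Sampling

### A. Sampling Scheme

The *sampling graph* has an edge $(i,t)$ for each observed entry. Its nodes are the vertices and instants that produce a sample. If a component $\mathcal C$ contains $p_{\mathcal C}$ vertices and $q_{\mathcal C}$ instants, set
$$\chi_{\mathcal G}=\sum_{\mathcal C}p_{\mathcal C}^2,\quad \chi_{\mathcal T}=\sum_{\mathcal C}q_{\mathcal C}^2,\quad \chi=\sum_{\mathcal C}(p_{\mathcal C}+q_{\mathcal C})^2,\quad L=\max_{\mathcal C}(p_{\mathcal C}+q_{\mathcal C}).$$

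A *schedule* is any bipartite graph without isolated nodes. It is *randomly placed* if its two sides are mapped to vertices and instants by independent uniformly random injections.

In *subset random sampling*, we draw uniform sets $\mathcal I$ of $p$ vertices and $\mathcal J$ of $q$ instants. Each entry of $\mathcal I\times\mathcal J$ is then observed independently with probability $m/(pq)$. This is the Bernoulli form of the scheme in [1], and $m$ is the expected number of samples. Uniform sampling is the case $p=N$, $q=T$. Conditionally on the abstract sampling graph, each of these schemes is a randomly placed schedule.

If computation is free, connectivity is unnecessary.

**Proposition 1.** Let a randomly placed schedule contain $Ak$ disjoint edges. Let $X$ satisfy Assumption 2 with $\|\xi\|_2,\|\eta\|_2\le2$. With probability at least $1-\delta$, every such signal $X'$ having the same samples satisfies $\|X'-X\|_F^2\le\delta NT$. The same conclusion holds for subset random sampling when $p,q,m\ge Ak$.

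### B. Necessary Conditions

On each component, the samples determine $u$ and $v$ up to one scalar. We grant the estimator more than this. Give the components independent uniform signs $\sigma_{\mathcal C}$, and define a vector $Z$ indexed by the nodes:
$$Z_i=\sigma_{\mathcal C}u(i),\qquad Z_t=\sigma_{\mathcal C}v(t)\qquad(i,t\in\mathcal C).$$

A *degree-$D$ estimator* is a matrix $\hat X$ whose entries are polynomials of degree at most $D$ in $Z$. Its coefficients may depend arbitrarily on the bases and the sampling set.

Each sample equals $Z_iZ_t$, so this class contains all polynomials of degree $D/2$ in the samples. It also receives, for free, every entry obtainable by propagation along paths of any length. This is what makes an exact comparison with percolation meaningful.

The next lemma shows that the sparse prior acts like Gaussian noise on low-degree polynomials.

**Lemma 1.** Let $2k\le\min(N,T)$, $D\ge1$ and $X\sim\mathsf P_k$. For every sampling set and every polynomial $f$ of degree at most $D$,
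$$\mathbb E f(Z)^2\ \ge\ \sum_{d=0}^D\frac{\|\mathbb E\nabla^d f(Z)\|_F^2}{d!\,(4D^2)^d}.$$

**Theorem 1.** Let $2k\le\min(N,T)$, $D\ge1$ and $X\sim\mathsf P_k$. Define $\varrho$ as follows.

(a) For an arbitrary fixed sampling set, $\varrho=\chi L/k^2$.

(b) For a randomly placed schedule,
$$\varrho=\frac1{k^2}\max\Big\{\chi_{\mathcal G},\ \chi_{\mathcal T},\ \frac{\chi_{\mathcal G}^2}{N},\ \frac{\chi_{\mathcal T}^2}{T}\Big\}.$$

In either case, if $\varrho\le c\,\mu^{-8}D^{-20}$, then every degree-$D$ estimator satisfies
$$\mathbb E\|\hat X-X\|_F^2\ \ge\ \Big(1-\frac{k^2}{NT}\Big)\,\mathbb E\|X\|_F^2 .$$

The proofs are in Appendices A and B. The exponents are not optimized.

### C. Sufficient Conditions

**Theorem 2.** Let $N,T\ge Ak^2$. Take any randomly placed schedule with at least $Ak$ nodes on each side and $\chi\ge Ak^2$. Each signal satisfying Assumption 2 is reconstructed exactly, in polynomial time, with probability at least $1-\delta$.

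The proof is in Appendix D. When $\chi\le k^2\le\min(N,T)$, Theorem 1(b) has $\varrho\le\chi/k^2$. Thus, for polylogarithmic $\mu$ and $D$, the two theorems place the threshold at $\chi\approx k^2$ for every schedule with enough nodes.

For example, take $A=k^{o(1)}$ and a path with $4Ak$ edges. Reconstruction is efficient. Now delete one edge in every $k^{0.9}$. The samples still determine the signal in the sense of Proposition 1, but $\chi=k^{1.9+o(1)}$, and estimators of degree $k^{c}$ fail.

### D. The Threshold of Subset Random Sampling

The following theorem does not require $k^2\le\min(N,T)$.

**Theorem 3.** Fix $\epsilon,\gamma\in(0,1)$. Let $k\to\infty$ with $\mu\log(NT)=k^{o(1)}$,
$$\frac{\min(p,q)}{\mu k\log^4(NT)}\to\infty,\qquad \max(p,q)\le k^{2-\gamma}.$$

(i) If $m\ge(1+\epsilon)\sqrt{pq}$, then with probability $1-o(1)$, propagation and two linear programs reconstruct exactly every $X=\Phi\xi(\Theta\eta)^\top$ that has $2k$-sparse $\xi,\eta$ and no zero entry.

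(ii) If $m\le(1-\epsilon)\sqrt{pq}$ and $X\sim\mathsf P_k$, then every estimator of degree at most $k^{\gamma/25}$ satisfies
$$\mathbb E\|\hat X-X\|_F^2\ge(1-o(1))\,\mathbb E\|X\|_F^2 .$$
If $p/q$ is bounded above and below, this also holds for every deterministic choice of $\mathcal I$ and $\mathcal J$.

For larger subsets, the threshold saturates.

**Corollary 1.** Let $p,q\ge Ak^2$. Then $m\ge Ak^2$ samples suffice for the conclusion of Theorem 2. If $m\le c\,\delta\mu^{-8}D^{-20}k^2$ and $X\sim\mathsf P_k$, every degree-$D$ estimator has error at least $(1-\delta)(1-k^2/(NT))\,\mathbb E\|X\|_F^2$.

Table I compares the schemes. In every row, $\tilde O(k)$ samples suffice if computation is free.

**Table I.** Computational thresholds. Tildes hide logarithms; $\mu$ and $D$ are polylogarithmic.

| Scheme | Range | Samples |
|---|---|---|
| Uniform | $N,T\ge Ak^2$ | $\tilde\Theta(k^2)$ |
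| Uniform | $Ak\le N,T\le k^{2-\gamma}$ | $(1+o(1))\sqrt{NT}$ |
| Subset | $Ak\le p,q\le k^{2-\gamma}$ | $(1+o(1))\sqrt{pq}$ |
| Subset | $p=q=Ak$ | $\tilde\Theta(k)$ |

The advantage of a small subset persists at higher rank. The lower bounds apply to any class containing the rank-one signals, while the nested argument of [11] gives the following.

**Proposition 2.** Let $X=\Phi F\Theta^\top$ have rank $r$, where $F$ has at most $k$ nonzero rows and columns. Suppose its row and column leverage scores are at most $\nu r/N$ and $\nu r/T$. If $p,q\ge Ak$ and $m\ge C\nu r\max(p,q)\log^2(p+q)$, then subset random sampling allows exact polynomial-time reconstruction with probability at least $1-\delta$.

Theorem 3, Corollary 1 and both propositions are proved in Appendices E and F.

## V. Reconstruction Framework

Within a component, samples can be added coherently to estimate a multiple of $\xi_j$. Different components carry different unknown multiples, so only quadratic statistics can be pooled. These have signal of order $\chi/k$ and noise of order $\sqrt\chi$, which explains the threshold.

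The algorithm uses diagonal thresholding [18] and a linearly normalized $\ell_1$ program in the spirit of [19]. By symmetry assume $\chi_{\mathcal G}\ge\chi_{\mathcal T}$. Put $\Lambda=C\mu\nu\log(NT/\delta)$.

**Algorithm 1.**

1. Sort the components so that $p_1\ge p_2\ge\cdots$. Choose $n$ maximizing $np_n^2$, keep the first $n$ components, and put $\ell=\lfloor p_n/6\rfloor$.

2. If $\ell<\Lambda^2$, take one sample from each component, apply basis pursuit to the joint spectrum, and stop.

3. Otherwise, compute $u$ on each component, up to a scalar, by propagation. In each, fix three disjoint sets $\mathcal C^0,\mathcal C^1,\mathcal C^2$ of $\ell$ vertices, using only the schedule. Define
$$\omega_{\mathcal C}^2=\frac1\ell\sum_{i\in\mathcal C^0}u(i)^2,\quad a_{\mathcal Cj}=\frac1\ell\sum_{i\in\mathcal C^1}u(i)\phi_j(i),\quad b_{\mathcal Cj}=\frac1\ell\sum_{i\in\mathcal C^2}u(i)\phi_j(i).$$
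Let $\hat K$ index the $k$ largest values of $w_j=\frac1n\sum_{\mathcal C}a_{\mathcal Cj}b_{\mathcal Cj}/\omega_{\mathcal C}^2$. The unknown scalars cancel in $w_j$.

4. Take $n_0=\lceil C\mu\nu\delta^{-2}k\log^4(NT)\rceil$ disjoint pairs $(i,i')$, each inside one kept component. Let $\tilde B$ have rows
$$\frac{u(i')\phi(i)-u(i)\phi(i')}{\omega_{\mathcal C}\sqrt{2n_0}},$$
each known up to sign. Let $\hat\xi$ minimize $\|\tilde Bx\|_2$ over unit vectors supported on $\hat K$.

5. Minimize $\|x\|_1$ subject to $\tilde Bx=0$ and $\langle\hat\xi,x\rangle=1$. Divide all samples by the corresponding entries of $\Phi x$, and recover the temporal factor by basis pursuit.

## VI. Conclusion

With unknown spectral support, the number of samples needed for efficient reconstruction of a rank-one FTVGS is governed by the components of the sampling graph. Subset random sampling has its threshold exactly at percolation. A subset with about $k$ vertices and instants removes the gap between statistical and computational limits, up to logarithmic factors.

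Three questions remain open: the exact constant at rank two and above, the classification of all schedules when $k^2>\min(N,T)$, and a reduction-based lower bound for a fixed Fourier basis.

## Appendix A: Proof of Lemma 1

We start with one variable. Let $\zeta=BG/\sqrt\rho$, where $B$ is Bernoulli with mean $\rho\le1/2$ and $G$ is an independent standard normal variable. For $f$ of degree at most $D$, put $F(x)=f(x/\sqrt\rho)-f(0)$. Then
$$\operatorname{Var}f(\zeta)\ge\rho(1-\rho)\,\mathbb EF(G)^2\ge\tfrac\rho2\,\mathbb EF(G)^2 .$$

The orthonormal Hermite polynomials satisfy $h_n'=\sqrt n\,h_{n-1}$ and $|h_n(0)|\le1$. Hence, for $d\ge1$, the squares of $F^{(d)}(0)$ and $\mathbb EF^{(d)}(G)$ are both at most $D^{d+1}\mathbb EF(G)^2$. Now $\mathbb Ef^{(d)}(\zeta)$ is $\rho^{d/2}$ times a convex combination of these two numbers. Therefore
$$\sum_{d\ge1}\frac{(\mathbb Ef^{(d)}(\zeta))^2}{d!\,(4D^2)^d}\le D\big(e^{\rho/(4D)}-1\big)\mathbb EF(G)^2\le\operatorname{Var}f(\zeta).$$

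Including $d=0$, the map $f\mapsto\big(\mathbb Ef^{(d)}(\zeta)/\sqrt{d!(4D^2)^d}\big)_d$ is a contraction from $L^2$ to $\ell_2$ on polynomials of degree at most $D$. Tensor products of contractions are contractions. The lemma therefore holds for polynomials in the independent coordinates of $(\sqrt N\xi,\sqrt T\eta)$.

Given the signs $\sigma$, the vector $Z$ is the image of this vector under a matrix with orthonormal rows. Composition with that matrix preserves the Frobenius norm of each expected derivative tensor. So the inequality holds conditionally on $\sigma$, and Jensen's inequality removes the conditioning. ∎

## Appendix B: Proof of Theorem 1

### 1) Reduction to a power series

Fix the placement. Define a formal power series by
$$\frac{\mathbb E[\xi_j\eta_l\,e^{\langle\lambda,Z\rangle}]}{\mathbb E\,e^{\langle\lambda,Z\rangle}}=\sum_d\langle W_d^{jl},\lambda^{\otimes d}\rangle ,\tag{1}$$
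where the tensors $W_d^{jl}$ need not be symmetric. Multiplying by the denominator and comparing coefficients gives, for every polynomial $f$,
$$\mathbb E[\xi_j\eta_lf(Z)]=\sum_d\langle W_d^{jl},\mathbb E\nabla^df(Z)\rangle .$$

If $\deg f\le D$, Lemma 1 and Cauchy–Schwarz bound the square of the left side by $\mathbb Ef^2\sum_{d\le D}(4D^3)^d\|W_d^{jl}\|_F^2$. Apply this to each spectral coefficient of $\hat X$, and use $\mathbb E(f-x)^2\ge\mathbb Ex^2-(\mathbb Efx)^2/\mathbb Ef^2$. We obtain
$$\frac{\mathbb E\|\hat X-X\|_F^2}{NT}\ge1-\sum_{d\le D}(4D^3)^d\sum_{j,l}\|W_d^{jl}\|_F^2 .\tag{2}$$

### 2) Expansion in words

A *word* $\tau$ is a sequence of nodes of one type, either vertices or instants. Its entries are called *legs*. Let $\lambda^\tau$ be the product of the variables at its legs, and $\sigma^\tau$ the product of their component signs. For a vertex word put
$$\Gamma(\tau)=\frac1N\sum_j\prod_{a\in\tau}\phi_j(a),$$
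and define $\Gamma$ analogously for an instant word. Assumption 1 and Parseval's identity give
$$\Gamma(\tau)^2\le\mu^{|\tau|},\qquad \sum_{i=1}^N\Gamma(i,\tau')^2\le\mu^{|\tau'|}.\tag{3}$$

For $\rho\le1/2$, the function $\log(1+\rho(e^{z^2/2}-1))$ is analytic and bounded by $\rho$ on $|z|\le1$. By Cauchy's estimate, the $b$-th cumulant of $\xi_j$ is at most $b!\,(k/N)k^{-b/2}$ in absolute value. Odd cumulants vanish. The same holds for $\eta_l$ with $T$ in place of $N$.

Independence of the coefficients and orthogonality of the bases now give
$$\log\mathbb E[e^{\langle\lambda,Z\rangle}\mid\sigma]=\tfrac12\|\lambda\|_2^2+Q,\qquad Q=\sum_{|\tau|\ge4\text{ even}}g(\tau)\sigma^\tau\lambda^\tau,$$
with $|g(\tau)|\le k^{1-|\tau|/2}|\Gamma(\tau)|$. Similarly,
$$\mathbb E[\xi_j\eta_le^{\langle\lambda,Z\rangle}\mid\sigma]=R_jR'_l\;\mathbb E[e^{\langle\lambda,Z\rangle}\mid\sigma].$$
Here $R_j=\sum g_j(\tau)\sigma^\tau\lambda^\tau$ runs over vertex words of odd length, and
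$$\sum_jg_j(\tau)^2\le\frac kN\Big(\frac{4\mu}k\Big)^{|\tau|}.$$
The series $R'_l$ is analogous, with instant words and $T$.

The quadratic term does not depend on $\sigma$, so it cancels in (1). Consequently (1) equals
$$\frac{\mathbb E_\sigma[R_jR_l'e^Q]}{\mathbb E_\sigma e^Q}=\sum_{n\ge0}\frac1{n!}\operatorname{cum}_\sigma(R_jR'_l,\underbrace{Q,\dots,Q}_{n}),$$
where $\operatorname{cum}$ denotes the joint cumulant.

Expand by multilinearity. A term consists of two odd *root* words $\tau_0,\tau_0'$ and $n$ further words $\tau_1,\dots,\tau_n$. It carries the factor
$$\frac1{n!}\operatorname{cum}\big(\sigma^{\tau_0}\sigma^{\tau_0'},\sigma^{\tau_1},\dots,\sigma^{\tau_n}\big).\tag{4}$$
By the moment formula, the cumulant is at most $\sum_\pi(|\pi|-1)!\le n!\,2^n$ in absolute value, where $\pi$ ranges over partitions of $n+1$ objects. So (4) is at most $2^n$ in absolute value.

Call the term *admissible* if (4) is nonzero. An admissible term has two properties:

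- Each component receives an even number of legs. Otherwise, flipping its sign negates the cumulant.
- The arguments of the cumulant cannot be split into two independent nonempty families.

A *shape* specifies $n$ and the types and lengths of the words. There are at most $4^d$ shapes of total length $d$, and each has $d\ge4n+2$. For a shape, let $\Sigma$ be the sum of $\prod_{r=1}^n\Gamma(\tau_r)^2$ over its admissible terms. The expansion provides tensors with
$$\sum_{j,l}\|W_d^{jl}\|_F^2\le\frac{k^2}{NT}(C\mu)^d\sum_{\text{shapes}}k^{2n-d}\,\Sigma .\tag{5}$$

It suffices to prove that, for $\varrho\le1$,
$$k^{2n-d}\,\mathbb E\Sigma\le(C\mu d^2)^d\varrho^{d/4},\tag{6}$$
where the expectation is over the placement in case (b). Indeed, (5) and (6) bound the expected sum in (2) by
$$\frac{k^2}{NT}\sum_{d\ge2}\big(C\mu^2D^5\varrho^{1/4}\big)^d\le\frac{k^2}{NT}.$$

### 3) A fixed sampling set

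Treat the two roots as one word. Join words to components, with one edge per leg. For an admissible term, this multigraph is connected and has even degrees.

Follow an Euler circuit and pair consecutive legs at each component. Paired legs lie in a common component, and the pairs form a connected multigraph on the words. There are at most $d^d$ pairings. Fix one, together with a spanning tree directed away from the root.

Each of the $d/2-n$ pairs outside the tree can be filled in at most $\chi$ ways. Sum over the tree pairs from the root downwards. When we reach a word, its parent's factor has already been bounded uniformly. The leg in the parent then has at most $L$ choices, and the leg in the word itself is summed by (3).

Thus $\Sigma\le d^d\mu^d\chi^{d/2-n}L^n$. Since $n\le d/4$,
$$k^{2n-d}\chi^{d/2-n}L^n\le(\chi L/k^2)^{d/2-n}\le\varrho^{d/4}.$$
This proves (6) in case (a).

### 4) A randomly placed schedule

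A *pattern* specifies which legs carry the same node and which carry nodes of the same component. There are at most $d^{2d}$ patterns. Admissibility depends only on the pattern, so fix an admissible one.

Call its distinct nodes *labels*. A label is *solitary* if no other label shares its component. A solitary label has an even number of legs.

A component of the pattern with $h$ vertex labels and $h'$ instant labels has at most $\sum_{\mathcal C}p_{\mathcal C}^hq_{\mathcal C}^{h'}$ realizations. If $h+h'\ge2$, this is at most $\chi_{\mathcal G}^{h/2}\chi_{\mathcal T}^{h'/2}$ by Cauchy–Schwarz. For a solitary label it is at most $\chi_{\mathcal G}$ or $\chi_{\mathcal T}$.

The two sides are placed independently, so our bound factors into a vertex part and an instant part. We treat the vertex part. Suppose it has $d'$ legs, $n'$ non-root words and $\ell$ labels, of which $o$ are solitary. Its counting factor is $\chi_{\mathcal G}^{(\ell+o)/2}$.

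**Closed pieces.** Join vertex words to labels, with one edge per leg. Call a connected piece of this multigraph *closed* if all its degrees are even. The root has odd length, so it lies in no closed piece. Let $P$ be the number of closed pieces.

Each closed piece contains at least two non-solitary labels. If it had none, its signs would occur nowhere else. If it had exactly one, in a component $\mathcal C^*$, then its words, being of even length, would depend only on the products $\sigma_{\mathcal C}\sigma_{\mathcal C^*}$ for the components $\mathcal C$ of its solitary labels. These products are independent of all remaining signs. Either case contradicts admissibility.

Let $d_a$ be the number of legs of label $a$. Put
$$x=\sum_a\big(\lceil d_a/2\rceil-1\big),\qquad y=x+P.$$
Then $d'-\ell-2x$ is the number of labels with even $d_a$, which is at least $o+2P$. The counting factor is therefore at most
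$$\chi_{\mathcal G}^{\,d'/2-y}.\tag{7}$$

**Averaging over positions.** Traverse each closed piece by an Euler circuit. Decompose every other piece into trails joining its odd-degree nodes. At each label, pair consecutive legs of these circuits and trails. Label $a$ splits into $\lceil d_a/2\rceil$ groups, each a pair or a single leg.

Consider the sum of $\prod\Gamma^2$, the product being over non-root vertex words, over all positions of the labels in $[N]$. Allowing the $\ell+x$ groups to take independent positions can only increase this sum.

Regard the pairs as edges between words. Apart from the $P$ closed pieces, every connected part of this graph contains the root or a single leg. Grow a spanning tree in each part, starting at the root if present, and otherwise at a word with a single leg if there is one.

This assigns distinct variables to $n'-P$ non-root words: a word receives either its parent edge or its single leg. The assigned variable occurs once in that word, and elsewhere only in its parent. Bound the other $P$ words by the first inequality in (3). Then sum from the top of each tree downwards, using the second. The result is at most
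$$\mu^{d'}N^{\ell+x-(n'-P)}=\mu^{d'}N^{\ell-(n'-y)}.$$

The trivial bound $\mu^{d'}N^\ell$ also holds. A random injection gives the labels any prescribed distinct positions with probability at most $(e/N)^\ell$. Hence
$$\mathbb E\prod\Gamma^2\le(e\mu)^{d'}N^{-\max(n'-y,0)}.\tag{8}$$

**Conclusion.** Since $\chi_{\mathcal G}\ge1$, we have $\chi_{\mathcal G}^{-y}N^{-\max(n'-y,0)}\le\min(\chi_{\mathcal G},N)^{-n'}$. Multiply (7), (8) and $k^{2n'-d'}$. Apart from $(e\mu)^{d'}$, the product is at most
$$\Big(\frac{\chi_{\mathcal G}}{k^2}\Big)^{d'/2-2n'}\Big(\frac{\chi_{\mathcal G}^2}{k^2\min(\chi_{\mathcal G},N)}\Big)^{n'}\le\varrho^{d'/2-n'}\le\varrho^{d'/4},$$
where we used $d'\ge4n'$. The instant part is identical. Summing over patterns proves (6) in case (b). ∎

## Appendix C: Two Sampling Lemmas

Let $\delta_s(M)$ be the maximum of $\big|\|Mh\|_2^2-1\big|$ over $s$-sparse unit vectors $h$.

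**Lemma 2.** Let $a$ be a random vector of dimension at most $NT$, with $\mathbb Eaa^\top=I$ and $\|a\|_\infty^2\le b$. Suppose $Cb\delta^{-2}s\log^4(NT)\le n\le NT$.

(i) If $M$ has $n$ independent rows distributed as $a/\sqrt n$, then $\mathbb E\delta_s(M)\le\delta$.

(ii) Suppose $a=a(i,t)$ for a uniform pair $(i,t)$, and $n\le\min(N,T)/8$. If the rows come from $n$ randomly placed disjoint edges, then $\mathbb E\delta_s(M)\le2\delta$. If $a$ depends on one coordinate only, this also holds for a uniform subset of that coordinate of any size at least $n$, normalized by its size.

(iii) If $\delta_{200k}(M)\le1/2$, every nonzero $h\in\ker M$ satisfies $\|h\|_1>4\sqrt k\|h\|_2$. In particular, basis pursuit recovers every $k$-sparse vector.

*Proof.* Part (i) is the Rudelson–Vershynin bound [20], [21, Section 12.5].

For (ii), we adapt Hoeffding's comparison argument [24]. Put $F=aa^\top-I$, with the seminorm $\|F\|=\max|h^\top Fh|$ over $s$-sparse unit vectors. Let $(i_e,t_e)$ be the disjoint edges. Let $U$ be the average of $F(i_e,t_e)$, and $V$ the average of $F(i_e,t_{e'})$ over $e\ne e'$. Since $V$ is an average of cyclic shifts distributed as $U$, we have $\mathbb E\|V\|\le\mathbb E\|U\|$.

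Independent uniform pairs can be generated as $(i_{\alpha(e)},t_{\beta(e)})$. Here $\alpha(e)$ and $\beta(e)$ are the first-occurrence indices in two auxiliary independent uniform sequences. We have $\Pr[\alpha(e)\ne\beta(e)]\le n/N+n/T\le1/4$.

Given the unordered set of edges, the average of $F$ over the independent pairs therefore has mean $(1-\vartheta)U+\vartheta V$, with $\vartheta\le1/4$. Jensen's inequality and (i) give $\delta\ge\frac12\mathbb E\|U\|$. For a larger subset, average over its subsets of size $n$.

For (iii), split $h$ into blocks $h_0,h_1,\dots$ of $s=200k$ entries in decreasing order of magnitude. Then $\sum_{r\ge1}\|h_r\|_2\le\|h\|_1/\sqrt s$. Also $Mh=0$ gives $\|h_0\|_2\le\sqrt3\sum_{r\ge1}\|h_r\|_2$. Thus $\|h\|_2\le(1+\sqrt3)\|h\|_1/\sqrt s$, which is the claim. A failure of basis pursuit would give a nonzero kernel vector with $\|h\|_1\le2\sqrt k\|h\|_2$. ∎

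The next inequality is known; see [23]. We include the short proof.

**Lemma 3.** Let $f:V\to[-b,b]$ have mean $\bar f$. Let $i_1,\dots,i_n$ be sampled from $V$ without replacement, with $n\le|V|/2$. For fixed weights $z_e$,
$$\Pr\Big[\Big|\sum_ez_e(f(i_e)-\bar f)\Big|>Cb\|z\|_2\sqrt x\Big]\le2e^{-x}.$$

*Proof.* The $e$-th increment of the Doob martingale is bounded by $2b(|z_e|+2\|z\|_1/|V|)$. The squares of these bounds sum to at most $16b^2\|z\|_2^2$. Apply Azuma's inequality. ∎

## Appendix D: Proof of Theorem 2

Normalize $\|\xi\|_2=1$, and let $K$ be a set of $k$ indices containing its support. We choose constants so that each of the boundedly many exceptional events below has probability at most $\delta/10$.

We have $\chi_{\mathcal G}\ge\chi/4$. Since $p_r^2\le np_n^2/r$ for all $r$, Step 1 gives
$$np_n^2\ge\frac{\chi_{\mathcal G}}{1+\log N}\ge\frac{cAk^2}{\log(NT)}.\tag{9}$$

**Small components.** If $\ell<\Lambda^2$, then (9) supplies at least $cAk^2/(\Lambda^4\log(NT))$ disjoint edges. The vector $\phi(i)\otimes\theta(t)$ is isotropic, with squared entries at most $\mu^2$. The joint spectrum is $k^2$-sparse.

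Apply Lemma 2(ii) to $\lceil C\mu^2\delta^{-2}k^2\log^4(NT)\rceil$ of these edges. This is allowed because $N,T\ge Ak^2$. Markov's inequality and Lemma 2(iii) show that Step 2 is exact.

From now on, $\ell\ge\Lambda^2$. Then $n\ell^2\ge cAk^2/\log(NT)$ and $6n\ell\le N$. In particular, $n\ell\ge\sqrt{n\ell^2}$ is large enough to supply the pairs in Step 4.

**Approximate support.** The function $f_j=u\phi_j$ has mean $\xi_j$ and is bounded by $\sqrt{\mu\nu}$. The function $u^2$ has mean one and is bounded by $\nu$. Lemma 3 and a union bound give, for all $\mathcal C$ and $j$,
$$\tfrac12\le\omega_{\mathcal C}^2\le2,\qquad |a_{\mathcal Cj}-\xi_j|\le\sqrt{\Lambda/\ell}.$$

Put $\alpha=\frac1n\sum_{\mathcal C}\omega_{\mathcal C}^{-2}\ge1/2$. Then
$$w_j-\alpha\xi_j^2=\frac{\xi_j}n\sum_{\mathcal C}\frac{a_{\mathcal Cj}-\xi_j}{\omega_{\mathcal C}^2}+\frac1n\sum_{\mathcal C}\frac{a_{\mathcal Cj}(b_{\mathcal Cj}-\xi_j)}{\omega_{\mathcal C}^2}.$$

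Expose all sets $\mathcal C^0$, then all $\mathcal C^1$, then all $\mathcal C^2$. After each of the first two stages, Lemma 3 shows that the mean of $f_j$ over unexposed vertices differs from $\xi_j$ by at most $C\sqrt{\Lambda n\ell}/N\le C\sqrt{\Lambda/(n\ell)}$.

Apply Lemma 3 to the first sum conditionally on the first stage, and to the second sum conditionally on the first two stages. This gives, for all $j$,
$$|w_j-\alpha\xi_j^2|\le C\Big(|\xi_j|+\sqrt{\Lambda/\ell}\Big)\sqrt{\frac\Lambda{n\ell}} .$$

By definition of $\hat K$, we have $\sum_{K\setminus\hat K}w_j\le\sum_{\hat K\setminus K}w_j$. Hence
$$\alpha\|\xi_{\hat K^c}\|_2^2\le\sum_{j\in K\cup\hat K}|w_j-\alpha\xi_j^2|\le C\sqrt{\frac{k\Lambda}{n\ell}}+\frac{Ck\Lambda}{\sqrt{n\ell^2}}\le\frac1{32}.$$
Thus $\|\xi_{\hat K^c}\|_2^2\le1/16$.

**The pair equations.** Let $B$ be $\tilde B$ without the factors $\omega_{\mathcal C}^{-1}$. Then $B\xi=0$.

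The $2n_0$ vertices in the pairs can be coupled with independent uniform vertices, with failure probability at most $2n_0^2/N\le\delta/10$. For an independent pair, the vector $z=(u(i')\phi(i)-u(i)\phi(i'))/\sqrt2$ satisfies $\mathbb Ezz^\top=I-\xi\xi^\top$.

With an independent random sign, $z\pm\xi$ is therefore isotropic, with squared entries at most $C\mu\nu$. Let $M$ have these rows, divided by $\sqrt{n_0}$. Lemma 2(i) and Markov's inequality give $\delta_{200k}(M)\le1/2$. Moreover, $Mh=Bh$ whenever $h\perp\xi$.

For $x$ supported on $\hat K$, the vector $x^\perp=x-\langle x,\xi\rangle\xi$ is $2k$-sparse. Consequently
$$\tfrac14\|x^\perp\|_2^2\le\|\tilde Bx\|_2^2\le3\|x^\perp\|_2^2 .$$
The unit vector $x=\xi_{\hat K}/\|\xi_{\hat K}\|_2$ has $\|x^\perp\|_2^2\le1/16$. So the minimizer in Step 4 has $\|\hat\xi^\perp\|_2^2\le3/4$, that is, $|\langle\hat\xi,\xi\rangle|\ge1/2$.

**Exact recovery.** The vector $\xi/\langle\hat\xi,\xi\rangle$ is feasible in Step 5. Write a minimizer as $((1+\beta)\xi+h)/\langle\hat\xi,\xi\rangle$ with $h\perp\xi$. The constraints give $Mh=0$ and $|\beta|\le2\|h\|_2$. Minimality gives
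$$\|h\|_1\le2\|h_K\|_1+|\beta|\,\|\xi\|_1\le4\sqrt k\|h\|_2 .$$
By Lemma 2(iii), $h=0$, and hence $\beta=0$.

We now know $u$ up to a scalar. Division gives $v$, with the reciprocal scalar, at every sampled instant. These instants form a uniform set of size at least $Ak$. Lemma 2 recovers the temporal factor, and the product of the two factors is $X$. ∎

## Appendix E: Proof of Theorem 3 and Corollary 1

**Above the threshold.** By monotonicity take $m=(1+\epsilon)\sqrt{pq}$, and by symmetry take $q\le p$. We claim that, with probability $1-o(1)$, some component has at least $c_\epsilon q$ nodes on each side. It suffices to check this along subsequences on which $p/q$ converges in $[1,\infty]$, with a constant that is uniform over the limits.

If the limit is finite, the sampling graph is an irreducible two-type random graph whose mean operator has norm $1+\epsilon$. It has a giant component containing, from each type, a fraction equal to the survival probability of the associated branching process [22, Theorems 3.1 and 9.10].

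If $p/q\to\infty$, the number of vertices with exactly two samples is $(1+o(1))(1+\epsilon)^2q/2$ with high probability. Each joins an independent uniform pair of instants. The Erdős–Rényi theorem gives a component with a positive fraction of the instants. It contains at least as many vertices as instants, minus one.

For uniformity, note that the same two-sample count is at least $(1+\epsilon)q/2$ with high probability once $p/q$ exceeds a constant depending on $\epsilon$. On the remaining compact range of ratios, the survival probabilities are bounded away from zero. This proves the claim.

Propagation gives both factors on this component, up to reciprocal scalars. Given the schedule, its vertices and instants are uniform sets. Lemma 2 applies with $\delta\to0$, and basis pursuit recovers both factors, simultaneously for all signals. This proves (i).

**Below the threshold.** Put $\beta=m^2/(pq)<1$. The expected number of paths with $2h$ edges between ordered pairs of vertices is at most $p\beta^h$. Since $\chi_{\mathcal G}$ counts ordered connected pairs of sampled vertices,
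$$\mathbb E\chi_{\mathcal G}\le\min(p,m)+\frac{p\beta}{1-\beta}\le\frac p{1-\beta}.\tag{10}$$
The same bound holds for $\chi_{\mathcal T}$ with $q$ in place of $p$.

By Markov's inequality, $\chi_{\mathcal G}\le k^{\gamma/100}p$ and $\chi_{\mathcal T}\le k^{\gamma/100}q$ with probability $1-o(1)$. As $p\le N$ and $q\le T$, Theorem 1(b) then has $\varrho\le k^{-0.98\gamma}$. Also $\mu^8D^{20}\le k^{0.8\gamma+o(1)}$ and $k^2/(NT)\to0$. Applying Theorem 1 conditionally on the schedule proves the first assertion of (ii).

If $p/q$ is bounded above and below, the subcritical graph has $L=O(\log p)$ with high probability [22, Theorem 3.12]. Hence $\chi L\le(p+q)L^2\le k^{2-\gamma+o(1)}$. Theorem 1(a) applies for any fixed $\mathcal I,\mathcal J$. ∎

**Corollary 1.** In the stated lower range of $m$, (10) gives $\mathbb E\chi_{\mathcal G},\mathbb E\chi_{\mathcal T}\le3m$. With probability at least $1-\delta$, both are at most $6m/\delta\le k^2\le\min(N,T)$. Theorem 1(b) gives the lower bound.

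For the upper bound, let $n\le\min(p,q)/2$. If there are no $n$ disjoint edges, some $(p-n)\times(q-n)$ sub-block is unobserved. Hence
$$\Pr[\text{no }n\text{ disjoint edges}]\le(pq)^ne^{-m/4}.\tag{11}$$
A schedule with $n$ disjoint edges has $\chi\ge n$ and at least $n$ nodes on each side. After enlarging the exponent in $A$, (11) supplies the hypotheses of Theorem 2. ∎

## Appendix F: Proof of Propositions 1 and 2

**Proposition 1.** All signals in the class have entries bounded by $4\nu$. Choosing supports and discretizing coefficients gives a net of the class with entrywise mesh $\sqrt\delta/4$ and cardinality at most $\exp(Ck\log(NT/\delta))$.

Suppose $X'$ has the same samples as $X$ but $\|X'-X\|_F^2>\delta NT$. Its net point differs from $X$ by more than $\sqrt\delta/2$ on a fraction at least $\beta=c\delta/\nu^2$ of the entries. None of these entries is sampled.

Fix such a net point, and place $n=\lceil Ck\beta^{-1}\log(NT/\delta)\rceil$ disjoint edges one at a time. Each hits one of these entries with conditional probability at least $\beta-n/N-n/T\ge\beta/2$. All miss with probability at most $e^{-\beta n/2}$. A union bound over the net proves the first assertion, and (11) gives the second. ∎

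**Proposition 2.** By Lemma 2, the normalized matrices $\Phi(\mathcal I,:)$ and $\Theta(\mathcal J,:)$ both have $\delta_{200k}\le1/2$, except with probability $\delta/2$.

Every vector in the column space of $X$ is $k$-sparse in $\Phi$, and every vector in its row space is $k$-sparse in $\Theta$. Hence $X(\mathcal I,\mathcal J)$ has rank $r$ and leverage scores at most $2\nu r/p$ and $2\nu r/q$.

By [5, Theorem 1], nuclear norm minimization recovers such a matrix from Bernoulli samples of rate $C\nu r\log^2(p+q)/\min(p,q)$, with failure probability at most $C(p+q)^{-c}$. Basis pursuit then recovers each column indexed by $\mathcal J$, and afterwards every row. ∎
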